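\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[a4paper,left=2.5cm,right=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bt}{\bm{t}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}

\title{The large-sample limit of approximate Bayesian computation\\
via bounded convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) weights each parameter value by how
closely its simulations resemble the observed data. Nguyen, Arbel, L\"u and
Forbes showed that almost sure convergence of the data discrepancy implies
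almost sure convergence of the resulting pseudo-posterior density. Their proof
rests on Hunt's lemma, an extension of the martingale convergence theorem. We
prove the full theorem from one inequality, one use of Tonelli's theorem and one
use of bounded convergence. The device is to add a unit mass to the prior at the
point where the density is evaluated, so that a single integral controls both
the numerator and the normalizing constant. The argument needs no monotonicity
of the weight function and also gives convergence in total variation. We then
derive the energy statistic case from the ordinary strong law of large numbers,
with moments of order $1/2$ in place of second moments.
\end{abstract}

\section{Introduction}

Bayesian inference updates a prior by means of a likelihood. When a model can be
simulated but its likelihood cannot be evaluated, approximate Bayesian
computation (ABC) replaces the likelihood by the average weight earned by a
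simulated data set, where the weight depends on a discrepancy between that data
set and the observations; see \cite{Sisson}. Discrepancies used for this purpose
include the maximum mean discrepancy \citep{Park}, the Kullback--Leibler
divergence \citep{Jiang}, the Wasserstein distance \citep{Bernton} and the
energy statistic \citep{NALF}.

Suppose that the weight function is held fixed and that the discrepancy has a
limit as both samples grow. One expects the pseudo-posterior to approach the
prior multiplied by the weight of this limit, suitably normalized.
\citet[Thm.~1]{Jiang} proved this for rejection weights. The main theorem of
\citet[Thm.~2]{NALF} covers general bounded decreasing weights. Its proof writes
the approximate likelihood as a conditional expectation along the filtration of
the observations, passes to the limit by Hunt's lemma \citep[Thm.~V.45]{DM}, and
then treats the normalizing constant by a second limit argument.

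In this article we give a proof of a few lines, with no filtration, conditional
expectation or martingale theorem. Both errors, in the approximate likelihood
and in the normalizing constant, are bounded by one integral against a finite
measure that depends neither on the sample size nor on the observations. The
integrand is bounded and tends to zero.

The closest earlier argument is that of \citet[Lem.~5.1 and Thm.~5.3]{MD} for
coarsened posteriors. The idea of fixing the observed sequence and applying
dominated convergence jointly in the parameter and the simulated data is theirs.
They assume convergence of the discrepancy for that fixed sequence, and they
obtain limits of posterior expectations, which do not determine the limit of the
density at a prescribed point. Section~\ref{sec:discussion} compares the proofs.
Among later results with a fixed rejection threshold, \citet[Cor.~3.1]{LDA}
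obtain almost sure convergence for integral probability semimetrics with
vanishing Rademacher complexity, and \citet[Cor.~3.1]{TMC} obtain convergence in
expected total variation from convergence in probability. Kernelized ABC without
identifiability is studied by \cite{NNAF}; we have not examined the proofs in
that paper, and our comparison does not extend to them.

Sections~\ref{sec:abc} and~\ref{sec:es} set out the ABC framework and the energy
statistic. Section~\ref{sec:theory} contains the proofs; that of the main
theorem needs only the definitions of Section~\ref{sec:abc}.
Section~\ref{sec:ill} gives examples and a discussion, and
Section~\ref{sec:conc} concludes.

\section{Importance sampling ABC}\label{sec:abc}

Let $f(\bm{x}|\bth)$ be a probability density on $\mathbb{X}$, jointly
measurable in $\bm{x}$ and $\bth\in\T$. Let $\Pi$ be a prior probability measure
on $\T$ with density $\pi$. Write $P_{\bth}$ for the law of an infinite
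independent and identically distributed (IID) sequence with marginal density
$f(\cdot|\bth)$. As usual, $\bth\mapsto P_{\bth}(A)$ is measurable, first for
cylinder sets $A$ and then for all measurable $A$ by the monotone class theorem.
The first $n$ terms of a sequence $\x$ are denoted by $\x_n$.

The observed sequence $\X$ has law $P_{\bth_0}$. The sequence $\Y$ simulated at
$\bth$ is independent of $\X$ and has law $P_{\bth}$. We are given a measurable
discrepancy $\D(\x_n,\y_m)\ge0$, a number $\epsilon>0$, and a Borel weight
function $w(\cdot,\epsilon):[0,\infty)\to[0,a]$, where $a<\infty$. The
approximate likelihood and the normalizing constant are
\begin{equation}\label{eq:L}
L_{m,\epsilon}(\x_n|\bth)=\int w\bigl(\D(\x_n,\y_m),\epsilon\bigr)\,P_{\bth}(\dd\y),
\qquad
c_{m,\epsilon}(\x_n)=\int L_{m,\epsilon}(\x_n|\bt)\,\Pi(\dd\bt).
\end{equation}
The first integrand involves only $\y_m$, so this is the customary integral
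against $\prod_{j=1}^m f(\bm{y}_j|\bth)$. The pseudo-posterior density is
\begin{equation}\label{eq:post}
\pi_{m,\epsilon}(\bth|\x_n)
=\frac{\pi(\bth)\,L_{m,\epsilon}(\x_n|\bth)}{c_{m,\epsilon}(\x_n)},
\end{equation}
which we set equal to $\pi(\bth)$ if the denominator vanishes.

\section{The energy statistic}\label{sec:es}

Let $\mathbb{X}\subseteq\mathbb{R}^d$, with Euclidean norm $|\cdot|$. The energy
distance \citep{BF,SR04} between integrable random vectors $\bm{X}$ and $\bm{Y}$
is
\[
\mathcal{E}(\bm{X},\bm{Y})
=2\E|\bm{X}-\bm{Y}|-\E|\bm{X}-\bm{X}'|-\E|\bm{Y}-\bm{Y}'|,
\]
where primes denote copies and the four vectors are independent. Its value at
two empirical distributions is the V-statistic
\[
\mathcal{V}(\x_n,\y_m)=\frac{2}{nm}\sum_{i,j}|\bm{x}_i-\bm{y}_j|
-\frac1{n^2}\sum_{i,j}|\bm{x}_i-\bm{x}_j|
-\frac1{m^2}\sum_{i,j}|\bm{y}_i-\bm{y}_j|.
\]
For $g:\mathbb{R}^d\to\mathbb{C}$, define a weighted $L^2$ norm by
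\[
\|g\|^2=\frac{\Gamma\left(\frac{d+1}2\right)}{\pi^{(d+1)/2}}
\int_{\mathbb{R}^d}\frac{|g(\bm{s})|^2}{|\bm{s}|^{d+1}}\,\dd\bm{s}.
\]
We use one published identity \citep[Prop.~1]{SR13}: if
$\E|\bm{X}|+\E|\bm{Y}|<\infty$, then
\begin{equation}\label{eq:SR}
\mathcal{E}(\bm{X},\bm{Y})=\|\varphi_{\bm{X}}-\varphi_{\bm{Y}}\|^2,
\end{equation}
where $\varphi_{\bm{X}}$ and $\varphi_{\bm{Y}}$ are the characteristic functions.

\section{Theoretical results}\label{sec:theory}

\subsection{The limit for a generic discrepancy}

We use two facts from integration theory. By \emph{Tonelli's theorem}, the two
iterated integrals of a non-negative measurable function against two finite
measures agree. By the \emph{bounded convergence theorem}, uniformly bounded
measurable functions that tend to zero almost everywhere under a finite measure
have integrals that tend to zero.

\begin{thm}\label{thm:main}
Let $m=m(n)\to\infty$, and let $\T_0\subseteq\T$ be a measurable set with
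$\Pi(\T_0)=1$. Suppose that, for each $\bth\in\T_0$,
\begin{enumerate}
\item[(i)] $\D(\X_n,\Y_m)$ converges almost surely to a constant
$\D_\infty(\bth_0,\bth)$, when $\Y$ is simulated at $\bth$;
\item[(ii)] $w(\cdot,\epsilon)$ is continuous at $\D_\infty(\bth_0,\bth)$.
\end{enumerate}
Put $\ell(\bth)=w(\D_\infty(\bth_0,\bth),\epsilon)$ on $\T_0$ and $\ell=0$
elsewhere, and suppose that $c=\int\ell\,\dd\Pi$ is
positive.\footnote{Writing this integral presupposes that $\ell$ is measurable.
This is automatic, since on $\T_0$ it is the pointwise limit of the measurable
functions $\bth\mapsto\E L_{m,\epsilon}(\X_n|\bth)$.}
Then, for every $\bth\in\T_0$,
\begin{equation}\label{eq:limit}
\pi_{m,\epsilon}(\bth|\X_n)\longrightarrow\frac{\pi(\bth)\,\ell(\bth)}{c}
\qquad\text{almost surely, as }n\to\infty.
\end{equation}
\end{thm}

\begin{proof}
Fix $\bth\in\T_0$ and add a unit mass at $\bth$ to the prior:
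$\nu=\delta_{\bth}+\Pi$. Let $Q(\dd\bt,\dd\y)=\nu(\dd\bt)P_{\bt}(\dd\y)$, a
measure of total mass $2$. By \eqref{eq:L}, for every $\x$,
\begin{equation}\label{eq:key}
\begin{split}
\bigl|L_{m,\epsilon}(\x_n|\bth)-\ell(\bth)\bigr|
+\bigl|c_{m,\epsilon}(\x_n)-c\bigr|
&\le\int\bigl|L_{m,\epsilon}(\x_n|\bt)-\ell(\bt)\bigr|\,\nu(\dd\bt)\\
&\le\int\bigl|w\bigl(\D(\x_n,\y_m),\epsilon\bigr)-\ell(\bt)\bigr|\,Q(\dd\bt,\dd\y).
\end{split}
\end{equation}
The last integrand is at most $a$. Let $B$ be the measurable set of triples
$(\x,\bt,\y)$ at which it does not tend to zero, and denote sections of $B$ by
subscripts. By Tonelli's theorem, followed by (i) and (ii),
\[
\int Q(B_{\x})\,P_{\bth_0}(\dd\x)
=\int_{\T_0}(P_{\bth_0}\otimes P_{\bt})(B_{\bt})\,\nu(\dd\bt)=0.
\]
Hence $Q(B_{\x})=0$ for almost every $\x$, and for such $\x$ the right-hand side
of \eqref{eq:key} tends to zero by bounded convergence. Since $c>0$, the ratio
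\eqref{eq:post} converges as claimed.
\end{proof}

Theorem~2 of \cite{NALF} is the case in which $\T_0=\T$ and
$w(\cdot,\epsilon)$ is also decreasing and piecewise continuous. Our statement
spells out three conventions that are implicit there: the denominator $c$ is not
zero, the two samples are independent, and the hypotheses are imposed across the
parameter space and not just at the point of evaluation. The limit is undefined
without the first, and Section~\ref{sec:ill} shows that the result is false
without either of the others.

The theorem covers the two standard weight functions. Assume (i). For
$w(u,\epsilon)=\exp(-u^q/\epsilon)$ with $q>0$, both (ii) and $c>0$ are
automatic. For the rejection weight $w(u,\epsilon)=\mathbf{1}\{u<\epsilon\}$,
they say that $\D_\infty\ne\epsilon$ on $\T_0$ and that
$\Pi(\D_\infty<\epsilon)>0$. Note also that the proof uses nothing about
$P_{\bth_0}$ except that it is a probability measure, so it applies unchanged to
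dependent observations and to misspecified models.

The middle term of \eqref{eq:key} gives a further conclusion.

\begin{cor}\label{cor:tv}
Under the assumptions of Theorem~\ref{thm:main}, the pseudo-posterior converges
almost surely in total variation to the distribution with density $\pi\ell/c$.
\end{cor}

\begin{proof}
Write $L_n=L_{m,\epsilon}(\X_n|\cdot)$ and $c_n=c_{m,\epsilon}(\X_n)$. We have
shown that, almost surely, $c_n\to c>0$ and $\int|L_n-\ell|\,\dd\Pi\to0$. For
large $n$, inserting $L_n/c$ gives
\[
\int\Bigl|\frac{L_n}{c_n}-\frac{\ell}{c}\Bigr|\,\dd\Pi
\le\frac{|c_n-c|}{c}+\frac1c\int|L_n-\ell|\,\dd\Pi\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{The limit for the energy statistic}

To verify (i) for $\D=\mathcal{V}$, \citet[Cors.~1 and~2]{NALF} assume second
moments and appeal to the strong law of \cite{Sen} for generalized U-statistics.
The strong law for real sample means is enough. The next lemma is a special case
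of the Banach space strong law of \cite{Mourier}, and we prove it in full by the
classical approximation with finitely many values. The role of the exponent
$1/2$ is known from the theory of kernel embeddings \citep{SSGF}.

\begin{lem}\label{lem:slln}
Let $\bm{X}_1,\bm{X}_2,\dots$ be IID with characteristic function $\varphi$, and
let $\hat\varphi_n$ be the empirical characteristic function of $\X_n$. If
$\E|\bm{X}_1|^{1/2}<\infty$, then $\|\varphi-1\|<\infty$ and
$\|\hat\varphi_n-\varphi\|\to0$ almost surely.
\end{lem}

\begin{proof}
Put $e_{\bm{x}}(\bm{s})=\exp(\mathrm{i}\bm{s}^\top\bm{x})$. For two point
masses, \eqref{eq:SR} reads $\|e_{\bm{x}}-e_{\bm{y}}\|^2=2|\bm{x}-\bm{y}|$.
Minkowski's integral inequality therefore gives, for any jointly distributed
$\bm{U}$ and $\bm{V}$,
\begin{equation}\label{eq:couple}
\|\varphi_{\bm{U}}-\varphi_{\bm{V}}\|\le\E\|e_{\bm{U}}-e_{\bm{V}}\|
=\E\sqrt{2|\bm{U}-\bm{V}|}.
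\end{equation}
Taking $\bm{U}=\bm{X}_1$ and $\bm{V}=\bm{0}$ proves the first claim.

For $|\bm{x}|\le k$, obtain $r_k(\bm{x})$ by rounding each coordinate of
$\bm{x}$ towards zero to a multiple of $1/k$. For $|\bm{x}|>k$, put
$r_k(\bm{x})=\bm{0}$. Then $r_k$ has finite range, $r_k(\bm{x})\to\bm{x}$, and
$|\bm{x}-r_k(\bm{x})|\le|\bm{x}|$. By dominated convergence,
$\eta_k=\E\sqrt{2|\bm{X}_1-r_k(\bm{X}_1)|}\to0$.

Fix $k$. Let $p_{\bm{z}}$ be the probability that $r_k(\bm{X}_1)=\bm{z}$, and
let $\hat p_{n,\bm{z}}$ be the corresponding relative frequency in $\X_n$. The
characteristic functions of these two distributions differ by the finite sum
$\sum_{\bm{z}}(\hat p_{n,\bm{z}}-p_{\bm{z}})(e_{\bm{z}}-1)$. We bound the effect
of rounding by \eqref{eq:couple}, once under the empirical law and once under
the true law, and obtain
\[
\|\hat\varphi_n-\varphi\|
\le\frac1n\sum_{i=1}^n\sqrt{2|\bm{X}_i-r_k(\bm{X}_i)|}
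+\sum_{\bm{z}}|\hat p_{n,\bm{z}}-p_{\bm{z}}|\sqrt{2|\bm{z}|}+\eta_k.
\]
By the strong law of large numbers, the right-hand side tends to $2\eta_k$
almost surely. Now let $k\to\infty$ through the integers.
\end{proof}

\begin{cor}\label{cor:es}
Suppose that $\int|\bm{x}|^{1/2}f(\bm{x}|\bth)\,\dd\bm{x}<\infty$ for every
$\bth$, and let $\varphi_{\bth}$ be the characteristic function of
$f(\cdot|\bth)$. Then, for every $\bth$,
\[
\mathcal{V}(\X_n,\Y_m)\longrightarrow
\D_\infty(\bth_0,\bth)=\|\varphi_{\bth_0}-\varphi_{\bth}\|^2<\infty
\]
almost surely, as $\min\{n,m\}\to\infty$. Thus Theorem~\ref{thm:main} and
Corollary~\ref{cor:tv} apply to $\D=\mathcal{V}$ whenever (ii) holds and $c>0$.
If the model is identifiable, then $\D_\infty(\bth_0,\bth)$ vanishes exactly at
$\bth=\bth_0$.
\end{cor}

\begin{proof}
Let $\hat\varphi_n$ and $\hat\psi_m$ be the empirical characteristic functions
of $\X_n$ and $\Y_m$. Applied to the empirical distributions, \eqref{eq:SR}
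gives $\mathcal{V}(\X_n,\Y_m)^{1/2}=\|\hat\varphi_n-\hat\psi_m\|$. By
Lemma~\ref{lem:slln}, $\|\varphi_{\bth_0}-\varphi_{\bth}\|$ is finite and,
almost surely,
\[
\bigl|\mathcal{V}(\X_n,\Y_m)^{1/2}-\|\varphi_{\bth_0}-\varphi_{\bth}\|\bigr|
\le\|\hat\varphi_n-\varphi_{\bth_0}\|+\|\hat\psi_m-\varphi_{\bth}\|
\longrightarrow0.
\]
Characteristic functions are continuous and determine their distributions, so
the limit is zero exactly when the two distributions coincide.
\end{proof}

When first moments exist, \eqref{eq:SR} identifies this limit with the energy
distance. The corollary also covers Cauchy data, for which they do not.

\section{Illustrations}\label{sec:ill}

Three examples explain the form of Theorem~\ref{thm:main}. In each, the model is
$\mathcal{N}(\theta,1)$, the prior is $\mathcal{N}(0,1)$, and $m=n\ge2$. We
write $\bar y_n$ for the mean of $\y_n$, and $Z$ for a standard normal variable
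with distribution function $\Phi$.

\subsection{The exceptional set depends on the parameter}\label{sec:null}

Take $w(u,1)=e^{-u}$ and
$\D(\x_n,\y_n)=\mathbf{1}\{|x_1-\bar y_n|\le n^{-1/4}\}$. For fixed $\theta$ we
have $X_1\ne\theta$ and $\bar Y_n\to\theta$ almost surely, so the theorem
applies with $\D_\infty\equiv0$ and $\ell\equiv1$. For every $\x$, however,
\[
L_{n,1}(\x_n|\theta)
=1-(1-e^{-1})\,\mathbb{P}\bigl(|x_1-\theta-n^{-1/2}Z|\le n^{-1/4}\bigr)
\longrightarrow
\begin{cases}1,&\theta\ne x_1,\\ e^{-1},&\theta=x_1.\end{cases}
\]
Hence $c_{n,1}(\x_n)\to1$ and $\pi_{n,1}(x_1|\x_n)\to\pi(x_1)/e$. There is no
observed sequence for which \eqref{eq:limit} holds at every $\theta$ at once.

\subsection{Continuity is needed across the parameter space}

Take rejection weights and $\D(\x_n,\y_n)=(1-1/n)\min\{|\bar y_n|,\epsilon\}$.
Then (i) holds everywhere with $\D_\infty=\min\{|\theta|,\epsilon\}$, and (ii)
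holds for $|\theta|<\epsilon$. Every simulation is accepted, so the
pseudo-posterior equals the prior. Formula \eqref{eq:limit} would give the prior
conditioned on $(-\epsilon,\epsilon)$. It therefore fails even at the points
where (ii) holds.

\subsection{The samples must be independent}

Take $w(u,1)=e^{-u}$ and
$\D(\x_n,\y_n)=\mathbf{1}\{y_1>0,\ y_1-y_2\ne x_1-x_2\}$. The dependent sample
$Y_i=X_i-\theta_0+\theta$ has the correct law and makes the discrepancy
identically zero. Yet $L_{n,1}(\x_n|\theta)=1-(1-e^{-1})\Phi(\theta)$ for every
$n$, so the pseudo-posterior does not tend to the prior.

\subsection{Discussion of the proofs}\label{sec:discussion}

The proof in \cite{NALF} has three stages. The approximate likelihood is first
identified with a conditional expectation, which is an application of Fubini's
theorem to the independent samples. Hunt's lemma, whose standard proof uses
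martingale convergence, then gives its limit for each $\bth$. Finally, dominated
convergence in $\bth$ handles the normalizing constant. As
Section~\ref{sec:null} shows, the null sets produced by the second stage can
cover the whole sample space, so the third stage also requires an exchange of
quantifiers by Tonelli's theorem, which is left implicit. Our proof uses only
the two tools of the completed third stage, once each. Applied to $Q$ instead of
$\Pi$, they make the first two stages unnecessary.

\cite{MD} also avoid martingales. They write the weight as $\mathbb{P}(R>u)$ for
an auxiliary random threshold $R$, prove a lemma on expectations conditioned on
the discrepancy falling below $R$, and integrate $R$ out again. To reach
Theorem~\ref{thm:main} from their result, one would still have to deduce their
fixed-sequence hypothesis from (i), reduce $w$ to a survival function, and
recover the density at a prescribed point. In our proof, Tonelli's theorem does
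the first job, the second does not arise because $R$ is never introduced, and
the unit mass in $\nu$ does the third within the same passage to the limit.

\section{Conclusion}\label{sec:conc}

The large-sample theorem of \cite{NALF} follows from inequality \eqref{eq:key},
Tonelli's theorem and bounded convergence. These tools are classical and the
form of the limit was known; the contribution is the shorter and more elementary
route. It also removes the monotonicity and piecewise continuity assumptions on
the weight, and it yields almost sure convergence in total variation. For the
energy statistic, the required convergence of the discrepancy follows from
\eqref{eq:SR} and the ordinary strong law, under moments of order $1/2$.

\begin{thebibliography}{99}

\bibitem[Baringhaus and Franz(2004)]{BF}
Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test.
\emph{Journal of Multivariate Analysis}, 88:190--206.

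\bibitem[Bernton et~al.(2019)]{Bernton}
Bernton, E., Jacob, P.~E., Gerber, M., and Robert, C.~P. (2019). Approximate
Bayesian computation with the Wasserstein distance. \emph{Journal of the Royal
Statistical Society, Series B}, 81:235--269.

\bibitem[Dellacherie and Meyer(1980)]{DM}
Dellacherie, C. and Meyer, P.-A. (1980). \emph{Probabilit\'es et potentiel,
Chapitres V \`a VIII}. Hermann, Paris.

\bibitem[Jiang et~al.(2018)]{Jiang}
Jiang, B., Wu, T.-Y., and Wong, W.~H. (2018). Approximate Bayesian computation
with Kullback--Leibler divergence as data discrepancy. In \emph{AISTATS}, PMLR
84:1711--1721.

\bibitem[Legramanti et~al.(2025)]{LDA}
Legramanti, S., Durante, D., and Alquier, P. (2025). Concentration of
discrepancy-based approximate Bayesian computation via Rademacher complexity.
\emph{Annals of Statistics}, 53:37--60. Numbering as in arXiv:2206.06991.

\bibitem[Miller and Dunson(2019)]{MD}
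Miller, J.~W. and Dunson, D.~B. (2019). Robust Bayesian inference via
coarsening. \emph{Journal of the American Statistical Association},
114:1113--1125. Numbering as in arXiv:1506.06101.

\bibitem[Mourier(1953)]{Mourier}
Mourier, E. (1953). \'El\'ements al\'eatoires dans un espace de Banach.
\emph{Annales de l'Institut Henri Poincar\'e}, 13:161--244.

\bibitem[Nguyen et~al.(2020)]{NALF}
Nguyen, H.~D., Arbel, J., L\"u, H., and Forbes, F. (2020). Approximate Bayesian
computation via the energy statistic. \emph{IEEE Access}, 8:131683--131698.
arXiv:1905.05884.

\bibitem[Nguyen et~al.(2025)]{NNAF}
Nguyen, H.~D., Nguyen, T., Arbel, J., and Forbes, F. (2025). Revisiting
concentration results for approximate Bayesian computation. \emph{Bayesian
Analysis}.

\bibitem[Park et~al.(2016)]{Park}
Park, M., Jitkrittum, W., and Sejdinovic, D. (2016). K2-ABC: approximate
Bayesian computation with kernel embeddings. In \emph{AISTATS}, PMLR 51.

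\bibitem[Sejdinovic et~al.(2013)]{SSGF}
Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013).
Equivalence of distance-based and RKHS-based statistics in hypothesis testing.
\emph{Annals of Statistics}, 41:2263--2291.

\bibitem[Sen(1977)]{Sen}
Sen, P.~K. (1977). Almost sure convergence of generalized U-statistics.
\emph{Annals of Probability}, 5:287--290.

\bibitem[Sisson et~al.(2019)]{Sisson}
Sisson, S.~A., Fan, Y., and Beaumont, M.~A., editors (2019). \emph{Handbook of
Approximate Bayesian Computation}. Chapman \& Hall/CRC.

\bibitem[Sz\'ekely and Rizzo(2004)]{SR04}
Sz\'ekely, G.~J. and Rizzo, M.~L. (2004). Testing for equal distributions in
high dimension. \emph{InterStat}, November (5).

\bibitem[Sz\'ekely and Rizzo(2013)]{SR13}
Sz\'ekely, G.~J. and Rizzo, M.~L. (2013). Energy statistics: a class of
statistics based on distances. \emph{Journal of Statistical Planning and
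Inference}, 143:1249--1272.

\bibitem[Tarsia et~al.(2021)]{TMC}
Tarsia, M., Mira, A., and Cassani, D. (2021). Compatibility-based Bayesian
inference: asymptotic limits, variational principles, and Wasserstein geometry.
arXiv:2105.01962, revised version.

\end{thebibliography}
\end{document}
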